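# How Much Can Tuning Help? Sharp Regret Bounds for Coordinatewise Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector that chooses a prompt and a parameter adapter can avoid sampling the pair jointly by redrawing one coordinate at a time from the exponential-weights conditionals. Kim et al. (2026) separate this selector from joint sampling under two particular learning-rate schedules. We determine its worst-case regret under the best schedule, allowing nonmonotone, randomized, and horizon-dependent schedules.

With $K$ pairs, $T$ rounds, and $s$ sweeps per round, the optimal regret has order $\min\{T,\sqrt{T\log K}+T\log K/\log(sT)\}$. Square-root regret therefore requires $\exp(\Omega(\sqrt T))$ sweeps per round, even with four pairs.

We also find the leading constant. On every fixed grid larger than $2\times2$, the optimal regret is $(1+o(1))\,T\log K/\log(sT)$, and a constant rate attains it. The lower bound uses a periodic loss sequence that extracts regret from any schedule that is too cold on average. The $2\times2$ grid is the only exception: there, randomized reheating halves the regret, and no schedule does better.

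## 1 Introduction

Suppose that a language-model system holds a bank of prompts and a bank of adapters, and deploys one of each per round. Exponential weights (EW) over the $K$ pairs has regret $O(\sqrt{T\log K})$. A natural shortcut starts from the previous pair, redraws the prompt given the adapter, and then redraws the adapter given the prompt. *Can a well-chosen learning rate make this shortcut as good as joint sampling?*

Kim et al. (2026) study this selector and show that it agrees with joint sampling on additive losses. On a $2\times2$ table with a barrier, they prove linear regret for a fixed rate and $\Omega(\sqrt T)$ regret for one logarithmic schedule (their Proposition 4 and Corollary 1).

Neither result rules out a tuned selector with the optimal worst-case rate. Their linear bound degenerates as the rate vanishes. In their computations, a horizon-tuned rate nearly closes the gap to joint sampling, and so do a few extra sweeps under the logarithmic schedule.

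We show that both remedies fail in the worst case, and we compute how much they can achieve. The main difficulty is *reheating*. A schedule can use small rates on rare rounds to cross barriers and large rates on the other rounds to exploit. The sampler is then far from its target distribution, so mixing-time bounds do not describe its regret.

The paper makes four contributions.

- *Order of the optimal regret.* Every schedule has regret $\Omega(\min\{T,T\log K/\log(sT)\})$ on a constant loss table, and this is tight up to the usual square-root term; see Section 3.
- *Leading constant.* On every grid with more than four pairs, no schedule improves on the leading constant $\log K$ of the best constant rate; see Section 4.
- *An exceptional grid.* With four pairs, reheating lowers the optimal constant from $\log4$ to $\log2$; see Section 4.
- *Other updates.* The obstruction persists for other symmetric response rules with nonincreasing rates, whereas one joint proposal per round removes it; see Section 5.

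## 2 Configurations, Schedules, and Minimax Regret

**Configurations and Losses.** The candidates form a grid $\mathcal C=\mathcal Z\times\mathcal W$ with side lengths $K_Z,K_W\ge2$, and $K=K_ZK_W$. Losses $d_1,\dots,d_T:\mathcal C\to[0,1]$, with $T\ge2$, are fixed in advance. Each is revealed in full after its round. Put $S_t=\sum_{r<t}d_r$. For a table $S$ and a rate $\eta>0$, let

$$q_{\eta,S}(a)=\frac{e^{-\eta S(a)}}{\sum_{a'}e^{-\eta S(a')}},\qquad q_t=q_{\eta_t,S_t}.$$

We call $1/\eta$ the *temperature*.

**Sweeps.** A sweep in round $t$ redraws $z$ from $q_t(\cdot\mid w)$ and then $w$ from $q_t(\cdot\mid z)$. The selector applies $s\ge1$ sweeps to $A_{t-1}$ and deploys the result $A_t=(Z_t,W_t)$. Since $S_1=0$, the pair $A_1$ is uniform. This is the coordinatewise selector of Kim et al. (2026) with the uniform prior.

**Schedules and Regret.** A *schedule* $\boldsymbol\eta$ is a random vector in $(0,\infty)^T$, independent of the coins used in the sweeps. Its law may depend on $T,s,K_Z,K_W$. Deterministic schedules are a special case. Define

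$$R_T(\boldsymbol\eta,d)=\mathbb E\sum_{t=1}^Td_t(A_t)-\min_aS_{T+1}(a),\qquad 
\mathcal R_T=\inf_{\boldsymbol\eta}\sup_dR_T(\boldsymbol\eta,d).$$

Logarithms are natural unless a base is shown, and throughout

$$L=\log(sT).$$

Appendix A contains all proofs.

## 3 Trapping and the Number of Sweeps

**Tracking.** At a sufficiently small rate, the sampler stays close to its moving target.

**Proposition 1 (Tracking at a constant rate).** *For every $\beta>0$, the schedule $\eta_t=\beta/T$ satisfies*

$$\sup_dR_T(\boldsymbol\eta,d)\le\frac{T\log K}{\beta}+\frac\beta8+\frac{\beta e^\beta}{s}.\tag{1}$$

**Trapping.** Give label 1 to one value of each coordinate and label 0 to the other values. For $\Delta,b>0$ with $\Delta+b\le1$, let $f_{\Delta,b}$ equal $0$ on labels $(1,1)$, $\Delta$ on labels $(0,0)$, and $\Delta+b$ on mixed labels. For $K=4$, this is the barrier table of Kim et al. (2026).

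**Proposition 2 (Trapping under every schedule).** *Let $N=(K_Z-1)(K_W-1)$ and $d_t=f_{\Delta,b}$ for all $t$. Every schedule satisfies*

$$R_T(\boldsymbol\eta,d)\ge\frac\Delta6\sum_{t=1}^T\min\bigl\{1,\;N(4st)^{-\Delta/b}\bigr\}.\tag{2}$$

The table is fixed before the schedule is chosen. Thus (2) also covers rates computed from the observed losses, or from advance knowledge of all losses.

**Theorem 1 (Order of the minimax regret).** *For all $K_Z,K_W,T\ge2$ and $s\ge1$,*

$$\frac T{48}\min\Bigl\{1,\frac{\log K}{\log(4sT)}\Bigr\}\le\mathcal R_T\le\frac{3T\log K}{\log(sT)}+\sqrt{\frac{T\log K}2}.$$

Every algorithm for $K$ experts has worst-case regret $\Omega(\min\{T,\sqrt{T\log K}\})$ (Cesa-Bianchi and Lugosi, 2006; Orabona and Pál, 2015). Hence, up to universal constants,

$$\mathcal R_T\asymp\min\Bigl\{T,\ \sqrt{T\log K}+\frac{T\log K}{\log(sT)}\Bigr\}.$$

For fixed $K$ and $0<c\le1/2$, regret $O(T^{1-c})$ is attainable if and only if $\log s=\Omega(T^c)$. Polynomially many sweeps improve on a single sweep by only a constant factor.

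**Corollary 1 (The best schedule on a fixed table).** *Let $K=4$, $s=1$, and $d_t=f_{\Delta,b}$. With constants depending on $\Delta$ and $b$,*

$$\inf_{\boldsymbol\eta}R_T(\boldsymbol\eta,d)=\begin{cases}\Theta(T^{1-\Delta/b}),&\Delta<b,\\ \Theta(\log T),&\Delta=b,\\ \Theta(1),&\Delta>b.\end{cases}$$

The $\Omega(\sqrt T)$ example of Kim et al. (2026) has $\Delta>b$, so a different schedule gives it bounded regret. Their table separates the coordinatewise selector from joint sampling under *every* schedule exactly when $\Delta\le b$.

## 4 Reheating and the Leading Constant

**Theorem 2 (Sharp minimax regret).** *Fix $K_Z,K_W\ge2$. Let $T\to\infty$, with $s=s(T)\ge1$ satisfying $\log(sT)\le T^{1/10}$. Then*

$$\mathcal R_T=(1+o(1))\,\frac{T}{\log(sT)}\times\begin{cases}\log K,&K>4,\\ \log2,&K=4.\end{cases}$$

*For $K>4$, the constant rate $\eta=(L-3\log L)/T$ attains this value. For $K=4$, the randomized schedule described below attains it.*

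The next paragraphs outline the two proofs, which are given in Appendices A.3 and A.4.

**Why Reheating Fails on Larger Grids.** On additive losses the sampler is exact, and its worst-case regret is at least about $\log K$ times a truncated average temperature. A schedule that beats the constant rate must therefore have average temperature below $T/L$.

The adversary first builds a barrier of height nearly $T$ between two groups of pairs. Only rounds with temperature at least about $T/L$ move mass across it. The choice *between* groups is thus made at temperature at least $T/L$, while the choice *within* a group is made at the current temperature.

The adversary then cycles through four moves:

1. Push the selector out of a group containing two tied values.
2. Penalize one of those two values.
3. Pull the selector back into the group.
4. Remove the penalty.

Every fixed pair has the same total loss over a cycle. The selector loses in addition about $\log 2$ times the difference between the two temperatures. There is time for order $L$ cycles, so even a small relative difference is too costly.

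**Why Reheating Helps on Four Pairs.** The cycle needs a coordinate with three values. On the $2\times2$ grid, set

$$n=\lceil T/L^4\rceil,\qquad\alpha=\frac{\log L}{n},\qquad\xi_j=\frac L{2T}\,e^{\alpha j}\quad(0\le j\le n).\tag{3}$$

The schedule runs cyclically through $\xi_1,\dots,\xi_n$, starting at a uniformly random position.

The resulting selector is close to a mixture of exact EW distributions whose temperatures adapt to the height of the barrier. These temperatures rise only when the barrier already excludes two of the four pairs. The entropy charged for the rise is then $\log2$ rather than $\log4$.

## 5 Other Update Rules

**Other Conditional Responses.** On the $2\times2$ grid, let $\phi:\mathbb R\to[0,1]$ be nondecreasing with $\phi(x)+\phi(-x)=1$. A *$\phi$-sweep* selects each value of the current coordinate with probability $\phi(\eta_tx)$. Here $x$ is that value's cumulative-loss advantage over the alternative, with the other coordinate held fixed. The logistic function gives EW. Other choices give best response and perturbed-leader rules.

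**Proposition 3 (Trapping under any symmetric response).** *For every such $\phi$ and every deterministic nonincreasing schedule, the selector with $s$ $\phi$-sweeps per round has worst-case regret at least*

$$\frac14\Bigl\lfloor\frac{T}{2\lceil\log(4sT)\rceil+1}\Bigr\rfloor.$$

**Joint Proposals.** A single move that can change both coordinates removes the obstruction, without any joint normalization.

**Proposition 4 (One joint proposal suffices).** *After the sweeps of each round, propose a uniform pair $a'$ and replace the current pair $a$ by it with probability $\min\{1,q_t(a')/q_t(a)\}$. With $\eta_t=\sqrt{\log K/(KT)}$, the regret is at most $2\sqrt{KT\log K}$ on every grid.*

## 6 Related Work

**Exponential Weights and Approximate Sampling.** The closest work is Kim et al. (2026), from which we take the selector, the barrier table, and the exactness of sweeps on additive losses. Narayanan and Rakhlin (2013) show that one random-walk step per round can track log-concave EW distributions. Propositions 1 and 4 are elementary tracking arguments of that kind, and the latter uses the standard minorization for independent Metropolis sampling (Liu, 1996).

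Gravin et al. (2017) study exact EW over families of schedules. For an even number of experts, they obtain the sharp constant for constant and decreasing rates, and a lower bound within a factor $2/3$ for arbitrary or random rates. Our Lemma 2 borrows their randomly timed final run of losses.

**Annealing and Log-Linear Learning.** For a fixed table, coordinatewise EW is a form of simulated annealing (Hajek, 1988) and of log-linear learning (Blume, 1993). Catoni (1992) and Trouvé (1996) identify optimal convergence exponents for annealing. The exponent $\Delta/b$ in Corollary 1 is the two-well case of that theory, and we do not claim it as new.

Shah (2020) and Maddux et al. (2024) give regret or finite-time upper bounds for a fixed objective. Chen et al. (2023) prove running-time lower bounds for annealing. Theorem 2 concerns losses that change over time, and its lower bound depends on those changes.

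**Cyclic Losses.** The periodic adversary is modeled on a heat engine. Its $\log2$ term is the familiar work of erasing one bit (Landauer, 1961). The importance of integrable response maps for regret guarantees appears in Hart and Mas-Colell (2001).

## 7 Conclusion

With polynomially many sweeps on a fixed grid, the best tuning of coordinatewise EW has regret of order $T/\log T$. A constant rate is asymptotically optimal on every grid except the smallest, where reheating gains exactly a factor of two. One joint proposal per round restores square-root regret.

## Appendix A Proofs

After one preliminary lemma, the proofs follow the order of Sections 3–5. Statements about Markov chains are applied conditionally on the schedule and then averaged.

### A.1 Two-State Chains

Consider a time-inhomogeneous chain $X_i\in\{0,1\}$. Step $i$ moves from 0 to 1 with probability $\kappa_i^+$ and from 1 to 0 with probability $\kappa_i^-$. Call the chain *monotone* if $\kappa_i^++\kappa_i^-\le1$ at every step. With $p_i=\Pr(X_i=1)$,

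$$p_i=\kappa_i^++(1-\kappa_i^+-\kappa_i^-)\,p_{i-1}.\tag{4}$$

**Lemma 1.** *Let $X$ and $\tilde X$ be monotone chains.*

1. *Suppose that $\Pr(X_0=0)\ge\rho$, and that each step has either $\kappa_i^-\ge\rho(\kappa_i^++\kappa_i^-)$ or $\kappa_i^+\le\epsilon$. Then $\Pr(X_i=0)\ge\rho(1-i\epsilon)$.*
2. *If $p_0\ge\tilde p_0$, $\kappa_i^+\ge\tilde\kappa_i^+-\epsilon_i$, and $\kappa_i^-\le\tilde\kappa_i^-+\epsilon_i$ with $\epsilon_i\ge0$, then $p_i\ge\tilde p_i-\sum_{r\le i}\epsilon_r$.*
3. *If $p_0=\tilde p_0$ and $|\kappa_i^\pm-\tilde\kappa_i^\pm|\le\epsilon\tilde\kappa_i^\pm$ at every step, then $|p_i-\tilde p_i|\le\epsilon$ for all $i$.*

*Proof.* A step of the first kind gives $1-p_i\ge\min\{\rho,1-p_{i-1}\}$ by (4). A step of the second kind gives $1-p_i\ge(1-\epsilon)(1-p_{i-1})$. Induction proves part 1. Parts 2 and 3 follow by induction from

$$p_i-\tilde p_i=(1-\tilde\kappa_i^+-\tilde\kappa_i^-)(p_{i-1}-\tilde p_{i-1})+(\kappa_i^+-\tilde\kappa_i^+)(1-p_{i-1})-(\kappa_i^--\tilde\kappa_i^-)p_{i-1}.\qquad\square$$

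### A.2 Trapping and the Number of Sweeps

**Proof of Proposition 1.** Let $\eta=\beta/T$. Every conditional satisfies $q_t(z\mid w)\ge e^{-\beta}/K_Z$. The sweeps of round $t$ preserve $q_t$ and therefore contract total variation to it by the factor $\chi=(1-e^{-\beta})^s$.

Since $q_t\ge e^{-\eta}q_{t-1}$ pointwise, consecutive targets are within distance $\eta$. The distance $\varepsilon_t$ between the law of $A_t$ and $q_t$ thus satisfies $\varepsilon_1=0$ and $\varepsilon_t\le\chi(\varepsilon_{t-1}+\eta)$. It follows that $\varepsilon_t\le\eta\chi/(1-\chi)$.

Exact EW has regret at most $\log K/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence

$$R_T(\boldsymbol\eta,d)\le\frac{\log K}\eta+\frac{\eta T}8+\frac{\eta T\chi}{1-\chi}.\tag{5}$$

The inequality $\chi^{-1}\ge1+se^{-\beta}$ now gives (1). $\square$

**Proof of Proposition 2.** Conditional laws depend only on labels. Each draw is at least as likely to return label 1 when the other coordinate has label 1 as when it has label 0. The label of $w$ after successive sweeps is therefore a monotone chain.

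Consider a sweep in round $r$, and put $\beta=(r-1)\eta_r$ and $y=Ne^{-\beta\Delta}$. The stationary odds of label 0 are

$$\frac{\kappa^-}{\kappa^+}=\frac{Ne^{-\beta\Delta}+(K_W-1)e^{-\beta(\Delta+b)}}{1+(K_Z-1)e^{-\beta(\Delta+b)}}\ge\frac y{1+y}.$$

Thus $\kappa^-/(\kappa^++\kappa^-)\ge\frac13\min\{1,y\}$. To leave label 0, one of the two draws must return label 1 against label 0. This gives $\kappa^+\le2e^{-\beta b}$.

Fix $t$, and apply Lemma 1(1) from the end of round 1 with

$$\rho=\tfrac13\min\{1,N(4st)^{-\Delta/b}\},\qquad\epsilon=1/(2st).$$

Label 0 initially has probability at least $1/2$. Sweeps with $\beta b\le\log(4st)$ satisfy the first condition of the lemma, and all other sweeps satisfy the second.

At most $st$ sweeps occur, so $W_t$ has label 0 with probability at least $\rho/2$. Its loss is then at least $\Delta$, while the best pair has zero loss. Summing over $t$ gives (2). $\square$

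**Proof of Theorem 1.** For the lower bound, take $b=1/2$ and $\Delta=\frac12\min\{1,\log K/\log(4sT)\}$ in (2). Each summand is at least $N/K\ge1/4$.

For the upper bound, take $\beta=\min\{L/2,\sqrt{8T\log K}\}$ in (1). The first two terms sum to at most $2T\log K/L+\sqrt{T\log K/2}$. The third is at most

$$\frac TL\cdot\frac{L^2e^{-L/2}}2\le\frac{8}{e^2}\cdot\frac TL\le\frac{T\log K}{L}.\qquad\square$$

**Proof of Corollary 1.** Let $\gamma=\Delta/b$. Proposition 2 gives the lower bound $\Omega(\sum_{t\le T}t^{-\gamma})$.

For the upper bound, put $C=4(1+\gamma)$ and $y_t=C/(t+C)$. For $t\ge2$, use $\eta_t=\log(1/y_t)/(b(t-1))$. The sweep in round $t$ has

$$\kappa^+\ge\frac12\cdot\frac{y_t}{1+y_t}\ge\frac{1+\gamma}{t+C},\qquad\kappa^-\le2y_t^{1+\gamma}.$$

By Bernoulli's inequality, $m_t=\Pr(W_t=0)$ satisfies

$$m_t\le\Bigl(1-\frac1{t+C}\Bigr)^{1+\gamma}m_{t-1}+\frac{2C^{1+\gamma}}{(t+C)^{1+\gamma}}.$$

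Induction gives $m_t\le2C^{1+\gamma}(t+C)^{-\gamma}$, where the bound exceeds one at $t=1$. Finally, $\Pr(A_t\ne(1,1))\le m_{t-1}+2y_t^{1+\gamma}=O(t^{-\gamma})$. $\square$

### A.3 The Leading Constant for More Than Four Pairs

The upper bound in Theorem 2 follows from (1) with $\beta=L-3\log L$. The last two terms of (1) then sum to at most $L/8+T/L^2=o(T/L)$.

For the lower bound, put $\tau=T/L$. Fix a schedule with worst-case regret $R$. We may assume that $R\le\tau\log K$.

Fix $\delta\in(0,1/4)$ and large constants $M,M'$. Asymptotic notation in this subsection may depend on $K,\delta,M,M'$, but it is uniform over schedules. Define

$$H=\lceil(1-\delta)T\rceil,\qquad U=\lceil M\tau\rceil,\qquad\ell=\lceil M'\tau\rceil,$$

$$\eta^*=\frac1{(1-2\delta)\tau},\qquad\epsilon=\Bigl(\frac{2\log K}{M'}\Bigr)^{1/K}.$$

We measure temperature through the decreasing function

$$G(\eta)=\int_0^U\frac{dx}{1+e^{\eta x}}=\frac1\eta\log\frac2{1+e^{-\eta U}}.$$

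Put $\theta=\lfloor G(\eta^*)\rfloor\le U/2$ and $P=2\ell+6U+2\theta$.

Let $I\subseteq(H+2P,T]$ be the longest interval of rounds that ends at $T$ and has length divisible by $U$. Then $|I|=\delta T-O(\tau)$. The next two lemmas bound the quantity

$$\Gamma=\frac1{|I|}\sum_{t\in I}\mathbb E\,G(\eta_t)$$

from opposite sides.

**Lemma 2 (A hot schedule has large regret).** $R\ge(1-o(1))\,\Gamma\log_2K$.

*Proof.* Let $D=\lceil2U\log_2K\rceil$, and fix a pair $(z_0,w_0)$. Given a starting round $t_0$, charge

$$\tfrac12\mathbf 1\{z\ne z_0\}+\tfrac12\mathbf 1\{w\ne w_0\}$$

on rounds $t_0,\dots,\min\{T,t_0+D-1\}$, and charge nothing elsewhere.

The losses are additive, so $A_t\sim q_t$. In round $t=t_0+j$, a coordinate with $k$ values differs from its best value with probability $g_k(\eta_tj/2)$, where $g_k(x)=(k-1)/(e^x+k-1)$.

Put $p=\log_2k\ge1$ and $y=e^{-\eta U}$. Since $g_k$ is decreasing,

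$$\frac12\sum_{j=0}^{D-1}g_k(\eta j/2)\ge\int_0^{pU}g_k(\eta x)\,dx=\frac1\eta\log\frac{2^p}{1+(2^p-1)y^p}\ge p\,G(\eta).$$

The last step uses $1+(2^p-1)y^p\le(1+y)^p$. This holds because $(x+1)^p-x^p$ is nondecreasing in $x$ and $1/y\ge1$.

Each of these loss sequences has regret at most $R$. Sum this inequality over the $|I|+D-1$ starting rounds whose intervals meet $I$, and keep only the rounds in $I$. Adding the contributions of the two coordinates gives $(|I|+D)R\ge|I|\,\Gamma\log_2K$. Finally, $D=o(|I|)$. $\square$

**Lemma 3 (A schedule with small regret is hot).**

$$\Gamma\ge(\theta+1)\Bigl(1-\frac{2\log K}M-\epsilon\Bigr)-3U\epsilon-o(\tau).$$

*Proof.* Since $K>4$, one coordinate has $k\ge3$ values. Call it $v$, and call the other coordinate $v'$, with $k'$ values. The argument does not depend on which is drawn first.

Give label 1 to two values $v_1,v_2$ of $v$ and to one value of $v'$. Give label 0 to all other values. Write $\bar v,\bar v'$ for the labels and $V_t$ for the deployed value of $v$. Consider the tables

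$$S^{u,h}=H\,\mathbf 1\{\bar v\ne\bar v'\}+u\,\bar v+h\,\mathbf 1\{v=v_2\}.$$

Every loss sequence in this proof starts with $H$ rounds of $\mathbf 1\{\bar v\ne\bar v'\}$, which produce $S^{0,0}$.

Adding a constant to a table does not affect the sampler. Thus the losses $\bar v$ and $1-\bar v$ raise and lower $u$ by one. Likewise, $\mathbf 1\{v=v_2\}$ and $1-\mathbf 1\{v=v_2\}$ raise and lower $h$ by one. To *idle* is to charge zero loss.

On these tables, the label of the most recently drawn coordinate is a monotone chain. With $y=e^{-\eta H}$, a draw of $v'$ has flip probabilities that do not depend on $(u,h)$ and that satisfy

$$\kappa^++\kappa^-=\frac y{k'-1+y}+\frac{(k'-1)y}{1+(k'-1)y}\ge y.\tag{6}$$

A draw of $v$ from state $x\in\{0,1\}$ returns label 1 with odds

$$\frac{(1+e^{-\eta h})\,e^{-\eta u}}{k-2}\;e^{(2x-1)\eta H}.\tag{7}$$

For $t\in I$ and $x\in\{0,1\}$, define $F_t^x(u)$ as follows. Put the chain in state $x$ just before round $t-\ell$, and hold the table at $S^{u,U}$ in rounds $t-\ell,\dots,t$. Then $F_t^x(u)$ is the probability that $\bar V_t=1$, averaged over the schedule. It is nonincreasing in $u$ by (7) and Lemma 1(2). Put

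$$F(u)=\frac1{|I|}\sum_{t\in I}F_t^0(u).$$

*Step 1: Small regret forces forgetting.* We show that

$$F_t^1(u)-F_t^0(u)\le\epsilon\qquad\text{for all }t\in I\text{ and all }u.\tag{8}$$

Let $Y=s\sum_{r=t-\ell}^{t-1}e^{-\eta_rH}$. By (4) and (6), the left side of (8) is at most $\mathbb Ee^{-Y}$.

For each $x\in\{0,1\}$, consider the following loss sequence. After the first $H$ rounds it idles, except on rounds $t-\ell,\dots,t-1$. On those rounds it charges one to every pair whose labels are not both $1-x$.

The best pair has zero loss. Pairs with mixed labels remain exactly $H$ above pairs with labels $(x,x)$. From state $x$, both draws of a sweep therefore return label $x$ with probability at least

$$\frac1{(1+ky)(1+k'y)}\ge e^{-Ky},\qquad y=e^{-\eta H}.$$

Given the schedule, a chain in state $x$ before round $t-\ell$ thus incurs loss $\ell$ with probability at least $e^{-KY}$. The state before that round has the same conditional law under both sequences.

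Adding the two regrets and using Jensen's inequality gives

$$2R\ge\ell\,\mathbb Ee^{-KY}\ge\ell\,(\mathbb Ee^{-Y})^K.$$

Since $R\le\tau\log K$, this proves (8).

*Step 2: Small regret forces a response to $u$.* Take an interval $J\subseteq I$ of $U$ rounds. After the first $H$ rounds, raise $h$ to $U$. Then idle, except that $u$ is raised once in each round of $J$.

A pair with labels $(0,0)$ has zero loss. For $t\in J$, the tables of rounds $t-\ell,\dots,t$ have $h=U$ and $u\le U$. Lemma 1(2) gives $\Pr(\bar V_t=1)\ge F_t^0(U)$, so

$$\sum_{t\in J}F_t^0(U)\le R.$$

If $u$ is lowered instead, the pair with $v=v_1$ and $\bar v'=1$ has zero loss. The same argument gives $\sum_{t\in J}(1-F_t^1(-U))\le R$.

Partition $I$ into such intervals and apply (8). This yields

$$F(-U)-F(U)\ge1-\frac{2R}U-\epsilon\ge1-\frac{2\log K}M-\epsilon.\tag{9}$$

*Step 3: The cycle.* After the first $H$ rounds, lower $u$ to $-U$. Idle for an independent uniform number of rounds in $\{0,\dots,P-1\}$. Then repeat the following cycle of length $P$.

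| Stage | Move | Rounds | Loss minus that of a pair with labels $(0,0)$ |
|---|---|---|---|
| (a) | idle at $(u,h)=(-U,0)$ | $\ell$ | $0$ |
| (b) | raise $u$ to $U+\theta$ | $2U+\theta$ | $\bar V_t$ |
| (c) | raise $h$ to $U$ | $U$ | $\mathbf 1\{V_t=v_2\}\ge0$ |
| (d) | idle | $\ell$ | $0$ |
| (e) | lower $u$ to $-U$ | $2U+\theta$ | $-\bar V_t$ |
| (f) | lower $h$ to $0$ | $U$ | $-\mathbf 1\{V_t=v_2\}$ |

For each $t\in I$, the position in the cycle is uniform and independent of the schedule. We condition on this position.

In stage (e), at table $S^{u,U}$, the preceding $\ell$ tables are $S^{u',U}$ with $u'\ge u$. By Lemma 1(2) and (8),

$$\Pr(\bar V_t=1)\le F_t^1(u)\le F_t^0(u)+\epsilon.\tag{10}$$

In stage (b), at table $S^{u,0}$, the preceding $\ell$ tables are $S^{u',0}$ with $-U\le u'\le u$. We compare each draw of $v$ with the corresponding draw under $S^{u-\theta,U}$.

- If $\eta\le\eta^*$, then $\theta\le G(\eta)$, which means that $(1+e^{-\eta U})e^{\eta\theta}\le2$. The actual odds (7) are therefore at least the comparison odds.
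- If $\eta>\eta^*$, then (7) bounds every flip probability under both tables by $Ke^{-\eta(H-2U)}$. For large $T$ we have $H-2U\ge(1-2\delta)T$, so this is at most $K/(sT)$.

There are $s(\ell+1)$ draws of $v$, and the draws of $v'$ have identical transition probabilities. Lemma 1(2) gives

$$\Pr(\bar V_t=1)\ge F_t^0(u-\theta)-K(\ell+1)/T.\tag{11}$$

In stage (f), at table $S^{-U,h}$, the weight of $v_2$ is $e^{-\eta_th}$ times the weight of $v_1$. Therefore

$$\Pr(V_t=v_2)\le\mathbb E\frac1{1+e^{\eta_th}},\qquad\text{and}\qquad\sum_{h=1}^U\mathbb E\frac1{1+e^{\eta_th}}\le\mathbb E\,G(\eta_t).\tag{12}$$

*Step 4: Accounting.* The regret is at least the excess loss over a pair with labels $(0,0)$. The first $H$ rounds contribute a nonnegative excess. The $O(\tau)$ rounds between them and $I$ contribute at least $-O(\tau)$.

Averaging over the delay and using (10)–(12), we obtain

$$R+O(\tau)\ge\frac{|I|}P\Biggl[\sum_{u=-U}^{U+\theta-1}F(u-\theta)-\sum_{u=-U+1}^{U+\theta}F(u)-3U\Bigl(\epsilon+\frac{K(\ell+1)}T\Bigr)-\Gamma\Biggr].$$

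Since $R$ and $P$ are $O(\tau)$, the bracket is at most $O(\tau^2/T)=o(\tau)$. The term $3UK(\ell+1)/T$ is also $o(\tau)$. After cancellation, the difference of the two sums is

$$\sum_{u=-U-\theta}^{-U}F(u)-\sum_{u=U}^{U+\theta}F(u)\ge(\theta+1)\bigl(F(-U)-F(U)\bigr).$$

Substituting (9) proves the lemma. $\square$

**Proof of the lower bound in Theorem 2 for $K>4$.** Since $\eta^*U\ge M$,

$$\theta+1\ge G(\eta^*)\ge(1-2\delta)\,\tau\log\frac2{1+e^{-M}}.$$

Lemmas 2 and 3 therefore imply

$$\liminf_{T\to\infty}\frac{\mathcal R_T}\tau\ge\log_2K\,\Bigl[(1-2\delta)\Bigl(1-\frac{2\log K}M-\epsilon\Bigr)\log\frac2{1+e^{-M}}-3M\epsilon\Bigr].$$

Let $M'\to\infty$, so that $\epsilon\to0$. Then let $M\to\infty$ and $\delta\to0$. The right side tends to $\log K$. $\square$

### A.4 The Leading Constant for Four Pairs

Let $\mathcal C=\{0,1\}^2$. For a table $S$, call the two pairs on the diagonal with smaller sum the *wells*, breaking ties arbitrarily. Call the other two pairs the *saddles*. Let $x_1,\dots,x_4$ be the four differences between a saddle entry and a well entry, and put $x(S)=\min_ex_e$.

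For $q=q_{\eta,S}$, multiply the two conditional kernels. One sweep then acts on $w$ as a two-state chain with

$$1-\kappa^+-\kappa^-=\frac{(q_{00}q_{11}-q_{01}q_{10})^2}{q_{0\cdot}\,q_{1\cdot}\,q_{\cdot0}\,q_{\cdot1}}=\frac{\bigl(1-e^{-\eta\sum_ex_e/2}\bigr)^2}{\prod_e(1+e^{-\eta x_e})}=:\lambda(\eta S),\tag{13}$$

where dots denote marginals. The chain is thus monotone. In law, it keeps $w$ with probability $\lambda(\eta S)$ and otherwise *refreshes* it from its marginal under $q$.

We use two consequences of (13). First, $\lambda(\eta S)\le(1+e^{-\eta x(S)})^{-1}$. Second, $\lambda$ is nondecreasing in each $\eta x_e$ when all four are nonnegative.

**Proof of the lower bound in Theorem 2 for $K=4$.** Fix $\delta\in(0,1/4)$ and put $H=\lceil(1-\delta)T\rceil$. Charge $\mathbf 1\{z\ne w\}$ for $H$ rounds and $\mathbf 1\{(z,w)\ne(1,1)\}$ afterward. By symmetry, $W_H$ is uniform.

In round $H+1+i$, each sweep has

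$$\frac{\kappa^-}{\kappa^+}=\frac{e^{-\eta i}+e^{-\eta(H+i)}}{1+e^{-\eta(H+i)}}\ge e^{-\eta i},\qquad\kappa^+\le2e^{-\eta H}.$$

Fix $0\le j<T-H$, and split the sweeps up to round $H+1+j$ according to whether $\eta\le L/H$. Lemma 1(1), with $\rho=(1+e^{jL/H})^{-1}$ and $\epsilon=2/(sT)$, gives $\Pr(W_{H+1+j}=0)\ge(1-2\delta)\rho$.

The pair $(1,1)$ has zero loss, so the regret is at least

$$(1-2\delta)\int_0^{T-H}\frac{dx}{1+e^{xL/H}}=(1-2\delta)\,\frac HL\,(\log2-o(1)).$$

Let $\delta\to0$. $\square$

For the upper bound, use the schedule (3). A round has *phase* $j$ if its rate is $\xi_j$. Put $g=\lceil n/L^2\rceil$. The assumption $L\le T^{1/10}$ gives

$$g\ge T/L^6\ge L^4,\qquad n\xi_n=O(L^{-2}),\qquad\alpha g=o(1/L),\qquad\alpha T=o(n).\tag{14}$$

For a phase $j>g$ and $\omega\in[0,1]$, define

$$\iota(S)=\min\Bigl\{0\le i\le j-1:\prod_{r=i+1}^{j-1}\lambda(\xi_rS)^s\ge\omega\Bigr\},\qquad k(S)=\min\{\iota(S),\,j-g\}.$$

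Call $(j,\omega)$ *good* if $j>g$ and $\omega\ge L^{-2}$. Call $S$ *frozen* if $\iota(S)<j-g$. All estimates below hold for large $T$, uniformly over good $(j,\omega)$ and over tables with entries in $[0,T]$.

**Lemma 4 (Frozen tables have high barriers).** *Let $(j,\omega)$ be good and let $S$ be frozen. Put $i=\iota(S)$ and $x=x(S)$. Then*

$$\xi_ix\ge(1-o(1))L,\qquad se^{-\xi_jx}\le\frac{4\log L}g.$$

*Moreover, $\iota(S)\ge1$ for every table $S$, frozen or not.*

*Proof.* Since $i+g\le j-1$, the definition of $\iota$ and (13) give

$$\prod_{r=i+1}^{i+g}(1+e^{-\xi_rx})^s\le L^2.$$

As $2^g>L^2$, we must have $x>0$. The bound $\log(1+y)\ge y/2$ on $[0,1]$ then gives $se^{-\xi_{i+g}x}\le4\log L/g$. This proves the second claim.

By (14), it also gives $\xi_{i+g}x\ge L-O(\log L)$. The first claim follows because $\xi_i=e^{-\alpha g}\xi_{i+g}$.

Since $\xi_0x\le L/2$, a frozen table has $i\ge1$. Any other table has $\iota(S)\ge j-g\ge1$. $\square$

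Divide the rounds into $B=\lceil T/n\rceil$ consecutive blocks of length $n$, the last possibly shorter. Let $S^{(m)}$ be the cumulative table at the start of block $m$, and put $S^{(B+1)}=S_{T+1}$. For good $(j,\omega)$, define

$$\sigma_m=1/\xi_{k(S^{(m)})},\qquad\nu_m=q_{1/\sigma_m,\,S^{(m)}}.$$

**Lemma 5 (Mixture representation).** *For every round $t>n$ in block $m$, the law of $A_t$ is within $o(1/L)$ in total variation of the average of $\nu_m$ over uniformly distributed good $(j,\omega)$.*

*Proof.* The phase $j$ of round $t$ is uniform, and we condition on it. Replace the tables of rounds $t-j+1,\dots,t$ by $S=S^{(m)}$.

Each replaced table differs from $S$ by a table whose entries span an interval of length at most $n$. Hence every conditional probability, and every flip probability of a sweep, changes by a factor $1+O(n\xi_n)$.

By Lemma 1(3) and (14), the law of $w$ before the last sweep changes by $O(L^{-2})$. The last sweep adds an error of the same order. It therefore suffices to analyze the constant table $S$.

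For uniform $\omega$, the index $\iota(S)$ has the law of the last phase before $j$ in which $w$ is refreshed, with value 0 if there is none. The law of $w$ entering round $t$ is thus the average over $\omega$ of the $w$-marginals of $q_{\xi_{\iota(S)},S}$, with some other law in place of this marginal when $\iota(S)=0$.

Pairs $(j,\omega)$ that are not good have probability $O(L^{-2})$. Fix a good pair, so that $i=\iota(S)\ge1$ by Lemma 4. The output of a sweep depends on its input only through $w$. We may therefore start round $t$ from a pair with law $q_{\xi_i,S}$.

Suppose that $S$ is frozen. The starting pair is a saddle with probability at most $2e^{-\xi_ix(S)}$. A pair at a well moves during the round with probability at most $2se^{-\xi_jx(S)}$. Both probabilities are $o(1/L)$ by Lemma 4 and (14). The output is therefore within $o(1/L)$ of $q_{\xi_i,S}=\nu_m$.

Suppose that $S$ is not frozen. Then $\xi_{j-g}\le\xi_i\le\xi_j=e^{\alpha g}\xi_{j-g}$. Differentiation gives

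$$\sum_a\Bigl|\frac{\partial q_{\eta,S}(a)}{\partial\log\eta}\Bigr|\le2\sum_aq_{\eta,S}(a)\,\eta\bigl(S(a)-\min S\bigr)\le\frac6e.$$

The EW distributions at these three rates are thus within $O(\alpha g)=o(1/L)$ of one another. The sweeps preserve $q_{\xi_j,S}$ and do not increase total variation. The output is therefore within $o(1/L)$ of $q_{\xi_{j-g},S}=\nu_m$. $\square$

**Lemma 6 (Temperatures rise slowly).** *Fix a good $(j,\omega)$. If $\sigma_{m+1}>\sigma_m$, then $S^{(m+1)}$ is frozen and*

$$\sigma_{m+1}-\sigma_m\le(1+o(1))\,n/L.$$

*Proof.* Put $S=S^{(m)}$, $S'=S^{(m+1)}$, and $i=k(S')$. Then $i<k(S)\le j-g$, so $S'$ is frozen and $i=\iota(S')$. By Lemma 4 and $\sigma_{m+1}\ge2T/L^2$,

$$x':=x(S')\ge(1-o(1))L\sigma_{m+1}\ge T/L>n.$$

Each saddle–well difference changes by at most $n$ during a block. Hence $S$ has the same wells as $S'$, and each of its differences is at least $1-n/x'$ times the corresponding difference of $S'$.

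Let $c=\lceil-\alpha^{-1}\log(1-n/x')\rceil$. Monotonicity of (13) gives $\lambda(\xi_{r+c}S)\ge\lambda(\xi_rS')$ whenever $r+c\le n$. If $i+c\le j-1$, then

$$\prod_{r=i+c+1}^{j-1}\lambda(\xi_rS)^s\ge\prod_{r=i+1}^{j-1-c}\lambda(\xi_rS')^s\ge\omega,$$

so $k(S)\le i+c$. If $i+c>j-1$, the same conclusion is immediate.

Therefore $\sigma_m\ge e^{-\alpha c}\sigma_{m+1}\ge(1-n/x'-\alpha)\sigma_{m+1}$. Using $\sigma_{m+1}\le2T/L$ and (14), we conclude that

$$\sigma_{m+1}-\sigma_m\le\frac{n\sigma_{m+1}}{x'}+\frac{2\alpha T}L\le(1+o(1))\frac nL.\qquad\square$$

**Proof of the upper bound in Theorem 2 for $K=4$.** Fix a good $(j,\omega)$, and define

$$\Phi(\sigma,S)=-\sigma\log\sum_ae^{-S(a)/\sigma}.$$

Then $\Phi(\sigma,S)\le\min S$ and $\Phi(\sigma,0)=-\sigma\log4$. Also $\partial_\sigma\Phi(\sigma,S)=-\operatorname{Ent}(q_{1/\sigma,S})$, where $\operatorname{Ent}$ is Shannon entropy.

As in the standard analysis of EW, Hoeffding's lemma gives

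$$\langle\nu_m,S^{(m+1)}-S^{(m)}\rangle\le\Phi(\sigma_m,S^{(m+1)})-\Phi(\sigma_m,S^{(m)})+n^2\xi_n/8.$$

Summing over blocks, the regret of playing $\nu_m$ throughout each block $m$ is at most

$$\sigma_1\log4+\sum_{m<B}\int_{\sigma_m}^{\sigma_{m+1}}\operatorname{Ent}\bigl(q_{1/\sigma,S^{(m+1)}}\bigr)\,d\sigma+O(T/L^2).\tag{15}$$

An integral is positive only if $\sigma_{m+1}>\sigma_m$. In that case, Lemmas 4 and 6 show that the saddles have total mass at most $2e^{-(1-o(1))L}$ for every $\sigma\le\sigma_{m+1}$. The entropy is then at most $\log2+o(1)$.

By Lemma 6 and $B-1\le T/n$, the sum in (15) is at most $(\log2+o(1))\,T/L$.

Since $\lambda(0)=0$, we have $\sigma_1=1/\xi_{j-g}$. Its average over $j\in\{g+1,\dots,n\}$ is at most

$$\frac1{(n-g)\,\alpha\,\xi_0}=O\Bigl(\frac T{L\log L}\Bigr)=o(T/L).$$

Now average (15) over good $(j,\omega)$. By Lemma 5, the selector's expected loss exceeds that of this mixture by at most $n+o(T/L)=o(T/L)$. Its regret is therefore at most $(\log2+o(1))\,T/L$, uniformly over loss sequences. $\square$

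### A.5 Other Update Rules

**Proof of Proposition 3.** Put $J=\lceil\log(4sT)\rceil$ and $D=\lfloor T/(2J+1)\rfloor$. We may assume that $D\ge1$. For $0\le i\le J$, let

$$\rho_i=\phi(-iD\,\eta_{T-iD}),$$

so that $\rho_0=1/2$. If some $i<J$ has $\rho_{i+1}\ge\rho_i/e$, choose that $i$. Otherwise $\rho_J\le1/(8sT)$, and we choose $i=J$.

Charge $\mathbf 1\{z\ne w\}$ in the first $iD$ rounds. Charge $\mathbf 1\{(z,w)\ne(1,1)\}$ in the rounds $T-(i+1)D<t\le T-iD$, and idle elsewhere. The two intervals are disjoint, and $(1,1)$ has zero loss.

By symmetry, the most recently drawn value is uniform at the start of the second interval. During that interval, it evolves as a two-state chain with both flip probabilities at most $1/2$. Monotonicity of $\phi$ and of the schedule gives $\kappa^+\le\rho_i$. When $i<J$, it also gives $\kappa^-\ge\rho_{i+1}$.

If $i<J$, apply Lemma 1(1) with $\rho=1/(1+e)$ and $\epsilon=0$. If $i=J$, apply it with $\rho=1/2$ and $\epsilon=1/(8sT)$, over at most $2sT$ draws. In both cases, $\Pr(W_t=0)\ge1/4$ on each of the $D$ rounds. $\square$

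**Proof of Proposition 4.** The added step preserves $q_t$. From any pair $a$, it ends at $a'$ with probability at least

$$K^{-1}\min\{1,q_t(a')/q_t(a)\}\ge q_t(a')/K.$$

Hence (5) holds with $\chi=1-1/K$, and the regret is at most $\log K/\eta+\eta KT$. Substituting the stated rate completes the proof. $\square$

## Appendix B Limitations

The results use two coordinates, the uniform prior, and losses fixed in advance. They do not cover rates that depend on the sampler's own draws. Rates that depend on the losses obey the lower bound of Theorem 1, but we do not determine their leading constant.

The schedule that attains $\log2$ on four pairs has a random phase. If only deterministic schedules are allowed, Theorem 2 is unchanged for $K>4$. For $K=4$, our results place the deterministic constant between $\log2$ and $\log4$, and its exact value remains open.
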